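\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\title{Block-independent approximations of non-stationary sources:\\ exponential $\rho$-mixing is not enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-alphabet sources whose finite-dimensional distributions converge with time to those of a stationary, ergodic source are studied at positive distortion levels. It is proved that a bound $a(\tau)>0$ on the $\alpha$-mixing or the $\rho$-mixing coefficients forces the normalized rate-distortion functions of the block-independent approximations of every such source to converge to its rate-distortion function, and to that of the stationary source, if and only if $\liminf a(\tau)^{1/\tau}=0$. For every exponential rate, a binary source is constructed which is $\rho$-mixing at that rate and for which, at small Hamming distortion, each of these conclusions fails.
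\end{abstract}

\section{Introduction}

Consider a finite-alphabet source whose statistics settle down to those of a stationary, ergodic source. Three rates can be attached to it at a positive distortion level: its operational rate-distortion function, the limit of the normalized rate-distortion functions of its block-independent approximations, and the rate-distortion function of the stationary source. Agarwal \cite{Agarwal} showed that for an irreducible, aperiodic Markov chain the limit exists and the three rates agree. He asked whether this extends to non-stationary $\psi$-mixing sources or to a variant of them, and suggested a convex decomposition of the conditional law of the future as the hypothesis.

In this paper, the reach of such an extension is determined. It holds under $\beta$-mixing, hence under $\psi$-mixing, and it holds under superexponential $\alpha$-mixing. The main result is that it fails under $\rho$-mixing at every exponential rate, however fast. The counterexample is a binary source which converges to fair coin tossing. At small Hamming distortion, the lower limit of its block approximations, their upper limit, its operational rate and the rate of the fair coin are four different numbers. The size of the failure is also bounded from both sides when the stationary source is an irreducible, aperiodic Markov chain with positive rate at the given distortion level. If the suggested decomposition is required only for blocks at most $c$ times as long as the gap before them, then the fraction of the stationary rate which is guaranteed to survive is exactly $c/(1+c)$. If the chain is i.i.d.\ and the mixing rate is $O(2^{-\gamma\tau})$, then the worst loss of rate has order exactly $1/\gamma$ as $\gamma\to\infty$.

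For stationary, ergodic sources, see \cite{Gallager}. Source coding theory was extended to asymptotically mean stationary sources by Gray and Saadat \cite{GraySaadat}. Formulas for arbitrary sources are in \cite{Han}, and it is well known that without further assumptions the three rates can differ. For mixing conditions, the reader is referred to Bradley's survey \cite{Bradley}. It records that $\rho$-mixing does not imply $\beta$-mixing, and it describes results of Martin and of Strittmatter by which sufficiently fast $\alpha$-mixing makes a stationary finite-state process Bernoulli. Small correlations can coexist with large mutual information, as in the expander states of Hastings \cite{Hastings}. The difficulty here is to keep the alphabet binary and to hide a positive redundancy per symbol from every pair of past and future, at an arbitrarily large exponent. No earlier example of this kind is known to me. Borrowed techniques are credited where they are used.

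\section{Notation and definitions}

The conventions of \cite{Agarwal} are kept. The source and reproduction spaces are one finite set $\mathbb X$ with at least two elements. The distortion measure satisfies $d(x,x)=0$ and $0<d(x,y)\le D_{\max}<\infty$ for $x\ne y$, and $d^T$ is its additive extension to words of length $T$. Distortion levels $D$ are positive. Logarithms are to base $2$, and $h_2$ is the binary entropy function.

A source is a random sequence $X=(X_1,X_2,\ldots)$ on $\mathbb X$, and $X_a^b=(X_a,\ldots,X_b)$. The operational rate-distortion function $R^E_X(D)$ is the infimum of the rates $R$ for which there are codebooks $\mathbb C_T\subset\mathbb X^T$ with $|\mathbb C_T|\le2^{\lfloor TR\rfloor}$ and
\[
\limsup_{T\to\infty}\frac1T\,E\min_{y\in\mathbb C_T}d^T(X_1^T,y)\le D .
\]
The block-independent approximation of length $T$ is a sequence of independent copies of $X_1^T$. By Shannon's theorem, its normalized rate-distortion function is
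\[
R_{X,T}(D)\triangleq\frac1T\min\left\{I(X_1^T;Y_1^T)\ :\ E\,d^T(X_1^T,Y_1^T)\le TD\right\}.
\]
Denote $R^-_X(D)\triangleq\liminf_T R_{X,T}(D)$ and $R^+_X(D)\triangleq\limsup_T R_{X,T}(D)$.

$\bar X$ always denotes a stationary, ergodic source, $P_T$ the law of $\bar X_1^T$, and $h$ its entropy rate. By \cite[Section 9.8]{Gallager},
\begin{equation}\label{stat}
\bar R(D)\triangleq\inf_T R_{\bar X,T}(D)=\lim_T R_{\bar X,T}(D)=R^E_{\bar X}(D).
\end{equation}
The function $\bar R$ is convex and non-increasing on $[0,\infty)$, and so is continuous at positive $D$.

We say that $X$ \emph{converges to} $\bar X$ if, for every $T$, the law of $X_{t+1}^{t+T}$ tends to $P_T$ as $t\to\infty$. An irreducible, aperiodic Markov chain converges to its stationary version, and the conclusion of \cite{Agarwal} for such a chain is
\begin{equation}\label{goal}
R^-_X(D)=R^+_X(D)=R^E_X(D)=\bar R(D)\qquad\text{for all }D>0.
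\end{equation}

For random elements $A$ and $B$, let $\alpha(A;B)$ be the supremum of
\[
|\Pr(A\in\mathbb A,B\in\mathbb B)-\Pr(A\in\mathbb A)\Pr(B\in\mathbb B)|
\]
over measurable $\mathbb A,\mathbb B$. Let $\beta(A;B)$ be the total variation distance between the joint law and the product of the marginals. Let $\rho(A;B)$ be the maximal correlation:
\[
\rho(A;B)^2=\sup\left\{E\left[E(f(B)\mid A)^2\right]\ :\ Ef(B)=0,\ Ef(B)^2\le1\right\}.
\]
For $\tau\ge0$, put $\rho_X(\tau)\triangleq\sup_{t\ge1}\rho(X_1^t;X_{t+\tau+1}^\infty)$, and define $\alpha_X(\tau)$ and $\beta_X(\tau)$ likewise. Thus $\tau$ is the number of omitted symbols. One has $\alpha\le\rho$, and both $\psi$-mixing and $\phi$-mixing imply $\beta_X(\tau)\to0$ \cite{Bradley}. If the pairs $(A_1,B_1),(A_2,B_2),\ldots$ are independent of each other, then
\begin{equation}\label{tensor}
\rho\big((A_i)_i;(B_i)_i\big)=\sup_i\rho(A_i;B_i);
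\end{equation}
see \cite{Witsenhausen} and \cite[Section 5]{Bradley}.

For $c>0$, a source which converges to $\bar X$ is said to have \emph{horizon} $c$ if there are $\lambda_\tau\to0$ such that
\begin{equation}\label{horizon}
\Pr\left(X_{t+\tau+1}^{t+\tau+T}\in\mathbb B\mid X_1^t\in\mathbb A\right)\ge(1-\lambda_\tau)P_T(\mathbb B)
\end{equation}
for all $t,\tau$, all $T\le c\tau$, all $\mathbb B$, and all $\mathbb A$ of positive probability.

\subsection{Discussion}

With no restriction on $T$, (\ref{horizon}) is the decomposition suggested in \cite[Section 6]{Agarwal}, which comes from \cite[Lemma 1]{AMS}. The horizon measures how much of it is assumed.

Mixing alone cannot make $R_{X,T}(D)$ converge. Independent symbols whose law alternates between two values on rapidly growing intervals show this. The convergence assumed here is the natural counterpart of the convergence of a chain to its stationary distribution. It concerns only events which depend on finitely many symbols. Asymptotic mean stationarity concerns all measurable events, and so the results of \cite{GraySaadat} do not apply.

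\section{The theorems}

\begin{thm}\label{T1}
Let $X$ converge to $\bar X$ and let $D>0$. Then
\begin{equation}\label{easy}
R^-_X(D)\le R^+_X(D)\le R^E_X(D)\le\bar R(D).
\end{equation}
\begin{enumerate}
\item[(a)] If $\beta_X(\tau)\to0$, then $R^-_X(D)=\bar R(D)$.
\item[(b)] If $X$ has horizon $c$, then $R^-_X(D)\ge\dfrac{c}{1+c}\,\bar R(D)$.
\item[(c)] If $\gamma>0$ and $\liminf_{\tau}2^{\gamma\tau}\alpha_X(\tau)<\infty$, then $R^-_X(D)\ge\dfrac{2\gamma}{h+2\gamma}\,\bar R(D)$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{PfT1}. Part (a), which is routine, gives (\ref{goal}) for $\psi$-mixing sources which converge to $\bar X$. Part (b) with $c\to\infty$ gives (\ref{goal}) under the unrestricted decomposition. The next theorem is the main result.

\begin{thm}\label{T2}
For every $\theta\in(0,1)$, there are a binary source $X$ which converges to fair coin tossing and a number $D_0>0$ such that
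\[
\rho_X(\tau)\le\theta^{\tau+1}\qquad\text{for all }\tau\ge0
\]
and, under Hamming distortion, for all $0<D<D_0$,
\[
R^-_X(D)<R^+_X(D)<R^E_X(D)<\bar R(D)=1-h_2(D).
\]
\end{thm}

The proof is in Section \ref{PfT2}.

\begin{thm}\label{T3}
For positive numbers $a(0),a(1),\ldots$, the following are equivalent.
\begin{enumerate}
\item[(i)] For all $\mathbb X$ and $d$, (\ref{goal}) holds whenever $X$ converges to a stationary, ergodic source and $\alpha_X(\tau)\le a(\tau)$ for all $\tau$.
\item[(ii)] The same holds with $\rho_X$ in place of $\alpha_X$.
\item[(iii)] $\liminf_{\tau\to\infty}a(\tau)^{1/\tau}=0$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\alpha\le\rho$, (i) implies (ii). If (iii) fails, then some $\theta\in(0,1)$ has $\theta^{\tau+1}\le a(\tau)$ for all $\tau$, and (ii) fails by Theorem \ref{T2}. If (iii) holds, then Theorem \ref{T1}(c) applies with every $\gamma$, which gives (i).
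\end{proof}

The last theorem shows that the losses allowed by Theorem \ref{T1} occur around every irreducible, aperiodic chain, at every distortion level at which its rate is positive.

\begin{thm}\label{T4}
Let $\bar X$ be a stationary, irreducible, aperiodic Markov chain. Fix $D>0$ with $R\triangleq\bar R(D)>0$.
\begin{enumerate}
\item[(a)] For every $c>0$, the infimum of $R^E_X(D)$ over sources which converge to $\bar X$ and have horizon $c$ equals $cR/(1+c)$.
\item[(b)] Let $\gamma>0$ be such that $\rho_{\bar X}(\tau)=O(2^{-\gamma\tau})$. Then
\[
\frac{R^2}{4R+16\gamma}\ \le\ \sup_X\left[R-R^E_X(D)\right]\ \le\ \frac{Rh}{h+2\gamma},
\]
where the supremum is over sources which converge to $\bar X$ and have $\rho_X(\tau)=O(2^{-\gamma\tau})$.
\end{enumerate}
Both statements remain true with $R^-_X$ or $R^+_X$ in place of $R^E_X$.
\end{thm}

The proof is in Section \ref{PfT4}. The constant in $O(\cdot)$ may depend on the source. When $\bar X$ is i.i.d., every $\gamma$ is allowed in (b). The two bounds in (b) differ by a factor of at most $8h/R$.

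The examples are assembled from the finite pieces defined in the next section.

\section{Further notation}\label{FN}

Fix a real number $\Lambda\ge1$ and an integer $s\ge1$, and put $k\triangleq\lceil\Lambda(s+2)\rceil$. Note that $s/k\to1/\Lambda$ as $s\to\infty$. Given $s\times k$ matrices $M_0,M_1,\ldots$ and $M'_0,M'_1,\ldots$ over $\mathbb F_2$, and a finitely supported sequence $\xi=(\xi_1,\xi_2,\ldots)$ of row vectors in $\mathbb F_2^s$, denote
\[
w_i(\xi)\triangleq\sum_{j\ge i}\xi_jM_{j-i},\qquad w'_i(\xi)\triangleq\sum_{j\ge i}\xi_jM'_{j-i}.
\]
For $\xi\ne0$, let $N(\xi)$ be the largest $j$ with $\xi_j\ne0$.

\begin{lemma}\label{Toeplitz}
The matrices can be chosen so that the following holds. If $\xi\ne0$ and $g,g'\ge0$ are such that $w_i(\xi)=0$ for $1\le i\le g$ and $w'_i(\xi)=0$ for $1\le i\le g'$, then $N(\xi)>\Lambda(g+g')$.
\end{lemma}

See Appendix \ref{AppA} for the proof. It uses the random Toeplitz parity checks familiar from anytime coding \cite{SH}. Fix such matrices. The case $N(\xi)=1$ shows that $M_0$ and $M'_0$ have rank $s$.

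Identify the field $\mathbb F_{2^k}$ with $\mathbb F_2^k$ by a choice of basis, and let $J:\mathbb F_{2^k}\to\mathbb F_2^s$ be the projection on the first $s$ coordinates. A \emph{cell} is a string of $2k$ bits, read as a pair $(U,Z)\in\mathbb F_2^k\times\mathbb F_{2^k}$. For integers $1\le m<n$, an \emph{$(m,n)$-segment} is a string of $4kn$ bits, read as the cells
\[
C'_n,\ldots,C'_1,\ C_1,\ldots,C_n,\qquad C'_i=(U'_i,Z'_i),\quad C_i=(U_i,Z_i).
\]
The primed cells form the left half, and the unprimed cells form the right half. The cells with index at most $m$ are called central. The \emph{checks} of the segment are the equations
\begin{equation}\label{checks}
\Phi_j\triangleq\sum_{i=1}^j\left(M_{j-i}U_i+M'_{j-i}U'_i+J\left(Z_iZ'_{j+1-i}\right)\right)=0,\qquad m<j\le n .
\end{equation}
Let $Q$ be the uniform law on their solutions. For $0<p\le1$, let $Q_p$ be the law obtained by drawing from $Q$ with probability $p$, and drawing $4kn$ fair bits otherwise.

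The rough idea is the following. A combination of checks can link past and future across a gap only if it involves no variable $U_i$ or $U'_i$ of the gap. By Lemma \ref{Toeplitz}, it must then extend about $\Lambda$ times as far as the gap is long. The bilinear terms make its contribution to the correlation exponentially small in that longer distance. Hiding dependence by a bilinear form is the device of Chor and Goldreich \cite{CG}, and Step 2 below is a second moment calculation of the kind used for the leftover hash lemma \cite{ILL}.

\section{Proof of Theorem \ref{T2}}\label{PfT2}

The theorem rests on the following properties of one segment.

\begin{lemma}\label{segment}
\begin{enumerate}
\item[(i)] The checks have $2^{4kn-s(n-m)}$ solutions.
\item[(ii)] Under $Q_p$, the left half is uniformly distributed, and so are the right half and the string of central cells.
\item[(iii)] If $A$ is a prefix and $B$ is a suffix of the segment, with $\tau\ge0$ bits between them, then under $Q_p$,
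\[
\rho(A;B)^2\le p\,2^{2k\Lambda-\Lambda\tau/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all variables other than $U_{m+1},\ldots,U_n$, and solve the checks in increasing order of $j$. Check $j$ prescribes $M_0U_j$, which leaves $2^{k-s}$ values for $U_j$. This proves (i), and it proves (ii) for the left half and the central cells. The checks and Lemma \ref{Toeplitz} are symmetric under exchange of the primed and unprimed letters, so the right half is uniform too.

In (iii), either $B$ lies in the right half or $A$ lies in the left half. By the same symmetry, assume the former. Then $B$ is uniform under both components of $Q_p$. Let $f=f(B)$ have mean zero. Under the fair component, $E(f\mid A)=0$. Conditioning also on the choice of component, we get
\[
E_{Q_p}\left[E_{Q_p}(f\mid A)^2\right]\le p\,E_Q\left[E_Q(f\mid A)^2\right].
\]
So it is enough to treat $p=1$, and then only $\tau>4k$ needs proof.

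Enlarge $A$ and $B$ to unions of whole cells. The number $G$ of cells between them is at least $\tau/(2k)-2$. We will prove that
\begin{equation}\label{cellbound}
E\left[E(f\mid A)^2\right]\le2^{-k\Lambda G}\,Ef^2,
\end{equation}
which gives (iii). The omitted cells are $C'_{g'},\ldots,C'_1$ and $C_{t+1},\ldots,C_{t+g}$, where $t,g,g'\ge0$, $g+g'=G$, and either $g'=0$ or $t=0$. Let $\tilde A$ consist of the left half together with $C_1,\ldots,C_t$. Then $A$ is a function of $\tilde A$. The checks with $j\le t$ involve only $\tilde A$, and by the counting above, $\tilde A$ is uniform on their solutions.

The proof of (\ref{cellbound}) has three steps:
\begin{enumerate}
\item Compute the conditional expectations of the characters of $B$ given $\tilde A$.
\item Show that they are orthogonal, and bound their norms.
\item Show that those which survive conditioning on $A$ have small norm.
\end{enumerate}

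\emph{Step 1.} Expand $f=\sum_{\ell\ne0}\hat f(\ell)(-1)^\ell$ over the $\mathbb F_2$-linear forms in $B$. Since $B$ is uniform, $Ef^2=\sum\hat f(\ell)^2$. Write
\[
\ell=\sum_{t<i\le n}\big(u_iU_i+z_i(Z_i)\big),
\]
where $u_i$ is a row vector and $z_i$ is an $\mathbb F_2$-linear form on $\mathbb F_{2^k}$. Both are zero for $t<i\le t+g$. Put $\chi_\ell\triangleq E((-1)^\ell\mid\tilde A)$.

Given $\tilde A$, the checks with $j>\max(m,t)$ are affine in $(C_i)_{i>t}$, and these cells are uniform on the solution space. A linear form is either constant or balanced on that space. It is constant exactly when it is the linear part of $\xi\cdot\Phi\triangleq\sum_j\xi_j\Phi_j$ for some $\xi$ supported on $\max(m,t)<j\le n$. For $\ell$, this means that for all $t<i\le n$,
\begin{align}
u_i&=w_i(\xi),\label{matchU}\\
z_i(x)&=\sum_{j=i}^n\xi_jJ\left(xZ'_{j+1-i}\right)\qquad\text{for all }x\in\mathbb F_{2^k}.\label{matchZ}
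\end{align}
The system (\ref{matchU}) does not involve $\tilde A$. It has at most one solution $\xi$, because it is triangular and $M_0$ has rank $s$. The value $\xi=0$ cannot solve both systems, since $\ell\ne0$.

Let $\mathbb L$ be the set of forms $\ell$ for which (\ref{matchU}) has a non-zero solution $\xi^\ell$. For $\ell\in\mathbb L$, let $\mathcal E_\ell$ be the event that (\ref{matchZ}) holds with $\xi=\xi^\ell$. This event depends only on $Z'_1,\ldots,Z'_n$. Then $\chi_\ell=0$ for $\ell\notin\mathbb L$, and
\begin{equation}\label{chi}
\chi_\ell=1_{\mathcal E_\ell}\,(-1)^{\xi^\ell\cdot\Phi^0}\qquad\text{for }\ell\in\mathbb L,
\end{equation}
where $\Phi^0$ is $\Phi$ with the cells $C_i$, $i>t$, set to zero.

\emph{Step 2.} Let $\ell\in\mathbb L$ and $N=N(\xi^\ell)$. The form $\xi^\ell_NJ$ is non-zero and $\mathbb F_{2^k}$ is a field, so the map $x\mapsto\xi^\ell_NJ(xy)$ determines $y$. Therefore the equations (\ref{matchZ}) for $i=N,N-1,\ldots,t+1$ determine $Z'_1,Z'_2,\ldots,Z'_{N-t}$ in turn. The left half is uniform, so
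\begin{equation}\label{norm}
E\chi_\ell^2=\Pr(\mathcal E_\ell)\le2^{-k(N(\xi^\ell)-t)}.
\end{equation}

Now let $\ell\ne\tilde\ell$ be in $\mathbb L$. If $\xi^\ell=\xi^{\tilde\ell}$, the two forms have the same $u_i$, and so they differ in some $z_i$. The events $\mathcal E_\ell$ and $\mathcal E_{\tilde\ell}$ are then disjoint. Otherwise, put $\zeta=\xi^\ell-\xi^{\tilde\ell}$ and $j=N(\zeta)>t$. By (\ref{chi}), the product $\chi_\ell\chi_{\tilde\ell}$ depends on $U'_j$ only through the factor $(-1)^{\zeta_jM'_0U'_j}$, and $\zeta_jM'_0\ne0$. No check with index at most $t$ involves $U'_j$, so $U'_j$ is uniform and independent of the rest of $\tilde A$. In both cases,
\begin{equation}\label{orth}
E\chi_\ell\chi_{\tilde\ell}=0 .
\end{equation}

\emph{Step 3.} Let $\mathbb L'\triangleq\{\ell\in\mathbb L:N(\xi^\ell)-t>\Lambda G\}$. For every $\ell\in\mathbb L$, (\ref{matchU}) gives $w_i(\xi^\ell)=0$ for $t<i\le t+g$.

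If $g'=0$, then Lemma \ref{Toeplitz}, applied to $(\xi^\ell_{t+1},\xi^\ell_{t+2},\ldots)$, shows that $\mathbb L'=\mathbb L$.

If $g'>0$, then $t=0$ and $\tilde A$ is the uniform left half. By (\ref{chi}), $\chi_\ell$ is a function of $Z'_1,\ldots,Z'_n$ multiplied by $(-1)^{\sum_iw'_i(\xi^\ell)U'_i}$. Averaging over $U'_1,\ldots,U'_{g'}$ gives $E(\chi_\ell\mid A)=0$, unless $w'_i(\xi^\ell)=0$ for all $i\le g'$. In that case $\ell\in\mathbb L'$, by Lemma \ref{Toeplitz}.

Thus, in both cases, $E(f\mid A)=E\big(\sum_{\ell\in\mathbb L'}\hat f(\ell)\chi_\ell\mid A\big)$. By Jensen's inequality, (\ref{orth}) and (\ref{norm}),
\[
E\left[E(f\mid A)^2\right]\le\sum_{\ell\in\mathbb L'}\hat f(\ell)^2E\chi_\ell^2\le2^{-k\Lambda G}\,Ef^2 .
\]
This is (\ref{cellbound}).
\end{proof}

\begin{lemma}\label{concat}
Let $X$ be the concatenation of independent $(m_i,n_i)$-segments, $i\ge1$, each drawn from its law $Q_p$, where $m_i\to\infty$. Then $X$ converges to fair coin tossing, and
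\[
\rho_X(\tau)\le\sqrt p\;2^{k\Lambda-\Lambda\tau/4}\qquad\text{for all }\tau\ge0 .
\]
\end{lemma}

\begin{proof}
An interval of at most $2km_i$ bits of segment $i$ lies in one half or within the central cells. By Lemma \ref{segment}(ii) and independence, $X_{t+1}^{t+T}$ is therefore exactly uniform for fixed $T$ and all large $t$. At most one segment meets both $X_1^t$ and $X_{t+\tau+1}^\infty$, and such a segment contains the whole gap. The bound follows from (\ref{tensor}) and Lemma \ref{segment}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $s=1$, choose $\Lambda\ge1$ with $2^{-\Lambda/4}\le\theta$, and put $p=\theta^22^{-2k\Lambda}$. Let $X$ be the source of Lemma \ref{concat} with $n_i=2^i$ and $m_i=2^{i-1}$. It converges to fair coin tossing, and $\rho_X(\tau)\le\theta^{\tau+1}$.

Segment $i$ has length $L_i=4k2^i$ and ends at time $T_i=2L_i-8k$. Its checks have $2^{(1-\eta)L_i}$ solutions, where $\eta\triangleq1/(8k)$.

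First consider the block approximations. By conditioning on the choice of component, the entropy of segment $i$ lies between $(1-p\eta)L_i$ and $(1-p\eta)L_i+1$. The left half of segment $i+1$ consists of $L_i$ fair bits. Hence
\[
\frac{H(X_1^{T_i})}{T_i}\to1-p\eta,\qquad\frac{H(X_1^{T_i+L_i})}{T_i+L_i}\to1-\frac23p\eta .
\]
For $T_i\le T<T_{i+1}$, we have $H(X_1^T)\le T-p\eta T_i+i$, and $T_i/T_{i+1}\to1/2$. For $D\le1/2$, the Shannon lower bound and the choice $Y=X$ give
\[
\frac1TH(X_1^T)-h_2(D)\le R_{X,T}(D)\le\frac1TH(X_1^T).
\]
It follows that
\begin{equation}\label{blocks}
R^-_X(D)\le1-p\eta,\qquad1-\tfrac23p\eta-h_2(D)\le R^+_X(D)\le1-\tfrac12p\eta .
\end{equation}

Next, we bound $R^E_X$ from below. Fix an integer $r\ge1$. With probability $q=(1-p)^r$, the segments $i-r+1,\ldots,i$ are all drawn from the fair component. The fraction of the first $T_i$ positions which they occupy tends to $\kappa=1-2^{-r}$. Take codes of rate $R$ which meet the distortion level $D$. Conditionally on the event just described, the code of length $T_i$ reproduces $(\kappa+o(1))T_i$ fair bits with expected distortion at most $D/(q\kappa)+o(1)$ per bit. The entropy of the reproduction is at most $T_iR$. So for $D<q\kappa/2$, the Shannon lower bound gives
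\[
R\ge\kappa\big(1-h_2(D/(q\kappa))\big).
\]
Let $D\to0$ and then $r\to\infty$, to get
\begin{equation}\label{oplow}
\lim_{D\to0}R^E_X(D)=1 .
\end{equation}

Finally, we bound $R^E_X$ from above. Let $D'=D/(1-p)<1/2$ and $T_i\le T<T_{i+1}$, so that $L_i\ge T/4$. At most $2^{(1-\eta/4)T}$ words of length $T$ satisfy the checks of segment $i$. Put all of them in the codebook. Add $2^{(1-h_2(D')+o(1))T}$ words which cover $\{0,1\}^T$ within Hamming distance $TD'$; such covering codes exist \cite{Covering}. The distortion per symbol is zero with probability at least $p$, and never exceeds $D'$. Its mean is at most $D$. Thus
\begin{equation}\label{ophigh}
R^E_X(D)\le\max\left\{1-\eta/4,\ 1-h_2\big(D/(1-p)\big)\right\}.
\end{equation}

For all small $D$, (\ref{blocks}) gives $R^-_X(D)<R^+_X(D)$, (\ref{blocks}) and (\ref{oplow}) give $R^+_X(D)<R^E_X(D)$, and (\ref{ophigh}) gives $R^E_X(D)<1-h_2(D)$.
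\end{proof}

\section{Proof of Theorem \ref{T1}}\label{PfT1}

The inequalities (\ref{easy}) are standard, and are checked in Appendix \ref{AppB}. The three lower bounds come from one lemma. The factor $L/(L+\tau)$ in it is the usual price of a guard interval; compare \cite[Lemma 6]{AMS}.

\begin{lemma}\label{window}
Let $X$ converge to $\bar X$, let $\tau\ge0$ and $L\ge1$, and put
\[
\delta(\tau,L)\triangleq\limsup_{t\to\infty}\beta\left(X_1^t;X_{t+\tau+1}^{t+\tau+L}\right).
\]
Then
\[
R^-_X(D)\ge\frac{L}{L+\tau}\left(\bar R(D)-\delta(\tau,L)\log|\mathbb X|-\frac1L\right).
\]
\end{lemma}

\begin{proof}
Choose $\sigma\ge0$ such that $\bar R(D')+\sigma D'\ge\bar R(D)+\sigma D$ for all $D'\ge0$. For a law $\mu$ on $\mathbb X^L$, let $F(\mu)$ be the minimum of $I(B;\hat B)+\sigma E\,d^L(B,\hat B)$ over channels from $B\sim\mu$ to $\hat B\in\mathbb X^L$. This is the minimum of a jointly continuous function over a compact set, so $F$ is continuous. By (\ref{stat}),
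\[
F(P_L)\ge L\big(\bar R(D)+\sigma D\big).
\]

Let $Y=Y_1^T$ attain $R_{X,T}(D)$. For $1\le t\le T-\tau-L$, denote $B_t=X_{t+\tau+1}^{t+\tau+L}$ and $\hat B_t=Y_{t+\tau+1}^{t+\tau+L}$, and let $\mu_t$ be the law of $B_t$. Then
\begin{align}
I\left(Y;X_{t+1}^{t+\tau+L}\mid X_1^t\right)&\ge I(Y,X_1^t;B_t)-I(X_1^t;B_t)\nonumber\\
&\ge F(\mu_t)-\sigma E\,d^L(B_t,\hat B_t)-I(X_1^t;B_t).\label{onewindow}
\end{align}
By maximal coupling and Fano's inequality, two laws on $\mathbb X^L$ at total variation distance $v$ have entropies within $vL\log|\mathbb X|+1$ of each other. Apply this to the law of $B_t$ and its conditional law given $X_1^t$, and average:
\[
I(X_1^t;B_t)\le\beta(X_1^t;B_t)\,L\log|\mathbb X|+1 .
\]
Now sum (\ref{onewindow}) over $t$. By the chain rule, the left sides add up to at most $(L+\tau)I(Y;X_1^T)$. The expected distortions add up to at most $LTD$. Divide by $T$, let $T\to\infty$, and use $F(\mu_t)\to F(P_L)$.
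\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For (a), note that $\delta(\tau,L)\le\beta_X(\tau)$. Let $L\to\infty$ and then $\tau\to\infty$ in Lemma \ref{window}.

For (b), take $L=\lfloor c\tau\rfloor$. The conditional law of $X_{t+\tau+1}^{t+\tau+L}$ given $X_1^t$ and its unconditional law both dominate $(1-\lambda_\tau)P_L$. So $\delta(\tau,L)\le\lambda_\tau$. Let $\tau\to\infty$.

For (c), we use a comparison of $\alpha$ and $\beta$ of the type due to Bradley \cite{Bradley83}. Let $A$ and $B$ take finitely many values, and let $\mathbb B$ be a non-empty set of values of $B$. Put
\[
\Delta(a,b)=\Pr(A=a,B=b)-\Pr(A=a)\Pr(B=b).
\]
For any signs $\varepsilon_b$, the quantity $\sum_a|\sum_{b\in\mathbb B}\varepsilon_b\Delta(a,b)|$ is a covariance of two functions bounded by $1$, and so is at most $4\alpha(A;B)$. By the Khintchine and Cauchy--Schwarz inequalities, its average over independent fair signs is at least $(3|\mathbb B|)^{-1/2}\sum_a\sum_{b\in\mathbb B}|\Delta(a,b)|$. Therefore
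\begin{equation}\label{alphabeta}
\beta(A;B)=\frac12\sum_{a,b}|\Delta(a,b)|\le2\sqrt{3|\mathbb B|}\;\alpha(A;B)+\Pr(B\notin\mathbb B).
\end{equation}
Fix $\epsilon>0$. By the Shannon--McMillan theorem, there are sets $\mathbb B_L\subset\mathbb X^L$ with $|\mathbb B_L|\le2^{L(h+\epsilon)}$ and $P_L(\mathbb B_L)\to1$. Take $L=\lfloor2\gamma\tau/(h+2\epsilon)\rfloor$. By (\ref{alphabeta}) and the convergence of $X$ to $\bar X$,
\[
\delta(\tau,L)\le2\sqrt3\;2^{\gamma\tau(h+\epsilon)/(h+2\epsilon)}\,\alpha_X(\tau)+1-P_L(\mathbb B_L).
\]
This tends to zero along a sequence of $\tau$ on which $2^{\gamma\tau}\alpha_X(\tau)$ is bounded. Also, $L/(L+\tau)\to2\gamma/(h+2\epsilon+2\gamma)$. Apply Lemma \ref{window} and let $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{T4}}\label{PfT4}

The lower bound in (a) and the upper bound in (b) follow from Theorem \ref{T1}. By (\ref{easy}), it remains to construct sources with small $R^E_X(D)$. The idea is to simulate the chain in such a way that about $R$ random bits per symbol select its reproduction, and then to replace these bits by compressible ones.

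The proof has three steps:
\begin{enumerate}
\item Simulate the chain from a binary source $V$.
\item Choose $V$ for part (b).
\item Choose $V$ for part (a).
\end{enumerate}

\emph{Step 1.} Let $P$ be the transition matrix and $\pi$ the stationary distribution, and extend $\bar X$ to time $0$. Fix $\epsilon>0$, and choose $0<D'<D''<D$ with $\bar R(D')<R+\epsilon$. By (\ref{stat}), for all large $b$ there is a map $q:\mathbb X^b\to\mathbb X^b$ which takes at most $2^{b(R+\epsilon)}$ values and has $E\,d^b(\bar X_1^b,q(\bar X_1^b))\le bD''$. Fix such a $b$, so large that all entries of $P^b$ are positive and
\[
D''+2^{-b\epsilon}D_{\max}\le D,\qquad1+\log|\mathbb X|\le b\epsilon .
\]
Put $\nu=\lceil b(R+2\epsilon)\rceil$.

For each $a,a'\in\mathbb X$, divide $[0,1)$ into half-open intervals, one for each word $x\in\mathbb X^b$, of lengths
\[
\Pr(\bar X_1^b=x\mid\bar X_0=a,\bar X_b=a').
\]
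Order them so that words with the same value of $q$ are adjacent. Let $\varphi_{a,a'}(\omega)$ be the word whose interval contains $\omega$.

Let $V$ be a binary source which converges to fair coin tossing. Let $K_0,K_1,\ldots$ be a stationary chain with matrix $P^b$, and let $\omega_1,\omega_2,\ldots$ be i.i.d.\ uniform on $[0,1)$. Take the three processes to be independent. Let $v_j$ be the multiple of $2^{-\nu}$ in $[0,1)$ whose binary digits are $V_{(j-1)\nu+1}^{j\nu}$. Define the $j$th block of $X$ by
\[
X_{(j-1)b+1}^{jb}\triangleq\varphi_{K_{j-1},K_j}\left(v_j+2^{-\nu}\omega_j\right).
\]
If $V$ is fair coin tossing, then $X$ has the law of $\bar X$, by the Markov property. In general, a window of $X$ of fixed length uses a window of $V$ of bounded length. So $X$ converges to $\bar X$.

Reproduce block $j$ by $q(\varphi_{K_{j-1},K_j}(v_j))$. This equals the image of the block under $q$, unless $q\circ\varphi_{K_{j-1},K_j}$ is non-constant on $[v_j,v_j+2^{-\nu})$. For given $K_{j-1}$ and $K_j$, at most a fraction $2^{-b\epsilon}$ of the values of $v_j$ are exceptional in this way. Hence the upper limit, as $j\to\infty$, of the expected distortion of block $j$ is at most $bD$.

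Say that $V$ has \emph{growth} $r\in[0,1]$ if $V_1^T$ takes at most $2^{rT+o(T)}$ values with positive probability. In that case, the reproduction of the first $j$ blocks takes at most $|\mathbb X|^{j+1}2^{rj\nu+o(j)}$ values. Using these as the codebook gives
\begin{equation}\label{transfer}
R^E_X(D)\le\frac{r\nu+\log|\mathbb X|}{b}\le rR+3\epsilon .
\end{equation}

For $t\ge1$ and $\tau\ge2b$, put $i=\lceil t/b\rceil$ and $g=\lfloor\tau/b\rfloor-1$. Then $t+\tau-2b\le(i+g)b\le t+\tau$, and so
\begin{equation}\label{split}
\begin{aligned}
&X_1^t\ \text{ is a function of }\ (K_0^i,\ V_1^{i\nu},\ \omega_1^i),\\
&X_{t+\tau+1}^\infty\ \text{ is a function of }\ (K_{i+g}^\infty,\ V_{(i+g)\nu+1}^\infty,\ \omega_{i+g+1}^\infty).
\end{aligned}
\end{equation}

\emph{Step 2.} Take $\Lambda=\max(1,4\gamma/R)$. Let $V$ be the source of Lemma \ref{concat} with $p=1$, with segments of sizes $n=2,3,4,\ldots$ and $m=\lfloor\sqrt n\rfloor$. Each segment is of negligible length compared with all the earlier ones together. So by Lemma \ref{segment}(i), $V$ has growth $1-s/(4k)$. By (\ref{split}), (\ref{tensor}) and Lemma \ref{concat},
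\[
\rho_X(\tau)\le\max\left\{\rho_{\bar X}(gb-1),\ \rho_V(g\nu)\right\}=O(2^{-\gamma\tau}),
\]
because $\Lambda\nu/(4b)\ge\Lambda R/4\ge\gamma$. By (\ref{transfer}),
\[
R-R^E_X(D)\ge\frac{sR}{4k}-3\epsilon .
\]
As $s\to\infty$ and $\epsilon\to0$, the right side tends to $R^2/\max(4R,16\gamma)$, which exceeds $R^2/(4R+16\gamma)$. This proves (b).

\emph{Step 3.} Take $\Lambda>1+c$ and $c<c'<\Lambda-1$. Here only linear checks are needed. The resulting code has the rate $c/(1+c)$ familiar from low-delay correction of erasure bursts \cite{MS}. Let $V$ be the concatenation of vectors $U_1,U_2,\ldots\in\mathbb F_2^k$, where $U_j$, given its predecessors, is uniform on the $2^{k-s}$ solutions of
\[
\sum_{l=1}^jM_{j-l}U_l=0 .
\]
This source has growth $1-s/k$.

Let $a\ge0$ and $1\le e<N\le\Lambda e$ be integers. Given $U_1^a$, the string $U_{a+1}^{a+N}$ is uniform on the affine space defined by the equations with $a<j\le a+N$. By Lemma \ref{Toeplitz}, every non-zero combination of these equations involves one of $U_{a+1},\ldots,U_{a+e}$. So every non-zero linear form in $U_{a+e+1}^{a+N}$ is balanced on this space, and $U_{a+e+1}^{a+N}$ is uniform given $U_1^a$.

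Rounding to whole vectors costs $O(k)$ bits, and $1+c'<\Lambda$. It follows that for all large $\tau'$ and all $t'\ge0$, the $\lfloor c'\tau'\rfloor$ bits of $V$ after time $t'+\tau'$ are uniform given $V_1^{t'}$. In particular, $V$ converges to fair coin tossing.

Now let $\tau$ be large and $T\le c\tau$, with $i$ and $g$ as in (\ref{split}). For every $t$, the window $X_{t+\tau+1}^{t+\tau+T}$ lies within the blocks $i+g+1,\ldots,i+g+\lfloor c'g\rfloor$. Condition on $(K_0^i,V_1^{i\nu},\omega_1^i)$. By the last paragraph, with $t'=i\nu$ and $\tau'=g\nu$, the bits of $V$ used in these blocks are still fair. They are also independent of $K$ and $\omega$. So the blocks have the law of the Markov chain run from a state $K_{i+g}$ with distribution $P^{gb}(K_i,\cdot)$. This distribution dominates $(1-\lambda_\tau)\pi$, where
\[
\lambda_\tau\triangleq1-\min_{x,x'}\frac{P^{gb}(x,x')}{\pi(x')}\to0 .
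\]
Averaging gives (\ref{horizon}) for large $\tau$. For the remaining $\tau$, put $\lambda_\tau=1$. Thus $X$ has horizon $c$, and by (\ref{transfer}),
\[
R^E_X(D)\le(1-s/k)R+3\epsilon .
\]
Let $s\to\infty$, $\Lambda\downarrow1+c$ and $\epsilon\to0$. The right side tends to $cR/(1+c)$, which proves (a). \qed

\section{Recapitulation and research directions}

For finite-alphabet sources which converge to a stationary, ergodic source, the theorem of \cite{Agarwal} survives under $\beta$-mixing at any rate. A prescribed rate of $\alpha$-mixing or $\rho$-mixing guarantees it exactly when that rate is superexponential along a subsequence. At any exponential rate, even the equality between the operational rate and the upper limit of the block approximations can fail.

Two questions are left open. The first is the exact constant in Theorem \ref{T4}(b). For the fair coin under Hamming distortion, the two bounds tend to $1/(4+16\gamma)$ and $1/(1+2\gamma)$ as $D\to0$. The second is whether (\ref{goal}) holds under the interlaced condition called $\rho^*$-mixing \cite{Bradley}. The estimate in Lemma \ref{segment} applies only to a past and a future separated by one gap.

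\appendix

\section{Proof of Lemma \ref{Toeplitz}}\label{AppA}

\begin{proof}
Choose all entries of all the matrices independently and uniformly. Fix $\xi\ne0$ and put $N=N(\xi)$. For $i\le N$, the vector $w_i(\xi)$ is the sum of $\xi_NM_{N-i}$ and a function of $M_0,\ldots,M_{N-i-1}$. So $w_N(\xi),\ldots,w_1(\xi)$ are independent and uniform on $\mathbb F_2^k$. The same is true of the $w'_i(\xi)$, independently of the $w_i(\xi)$.

If the conclusion fails for $\xi,g,g'$, then $g$ and $g'$ can be decreased until $g+g'=\lceil N/\Lambda\rceil\le N$, and it still fails. For fixed $\xi,g,g'$ of this kind, the probability of failure is $2^{-k(g+g')}\le2^{-(s+2)N}$. For each $N$, there are at most $2^{sN}$ sequences $\xi$ and at most $N+1$ pairs $(g,g')$. The total probability of failure is therefore at most
\[
\sum_{N\ge1}(N+1)4^{-N}=\frac79<1.\qedhere
\]
\end{proof}

\section{Proof of (\ref{easy})}\label{AppB}

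\begin{proof}
The first inequality is trivial.

For the second, let $R$ be achievable for $X$ at level $D$, and let $\epsilon>0$. For large $T$, the codebook gives a channel which shows that $R_{X,T}(D+\epsilon)\le R$. The function $R_{X,T}$ is convex and is at most $\log|\mathbb X|$ at $0$, so
\[
R_{X,T}(D)\le R+\frac{\epsilon}{D+\epsilon}\log|\mathbb X| .
\]
Hence $R^+_X(D)\le R$.

For the third, let $0<D'<D$ and $R>\bar R(D')$. By (\ref{stat}), there are a length $b$ and a codebook with at most $2^{bR}$ words whose expected distortion under $P_b$ is less than $bD$. Use it on consecutive blocks of $X$, and reproduce a final incomplete block by a fixed word. The law of the $j$th block tends to $P_b$, so $R^E_X(D)\le R$. Let $R\downarrow\bar R(D')$ and then $D'\uparrow D$.
\end{proof}

\end{document}
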